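# Event-Triggered Stabilization of Linear Systems with Order-Optimal Excess Data Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many bits are needed to keep a quadratic Lyapunov function of a linear plant below an exponentially converging envelope, using packets of bounded size and unknown bounded delay. We assume synchronized clocks and a Lyapunov margin for the unquantized feedback. Our designs work over any channel whose throughput exceeds the entropy associated with the prescribed decay, provided the disturbance and the initial uncertainty are small. They also tolerate any disturbance within the margin and any bounded initial uncertainty, provided the delay is small and the state starts strictly inside the envelope. In these regimes and without disturbance, we determine the information needed up to time $t$ to within an additive constant. With disturbance and a non-Hurwitz plant, we show that the least rate exceeds the entropy by a term of exact order $\delta^{1/q}$. Here $\delta$ is the ratio of the disturbance bound to the required accuracy, and $q$ is the size of the largest Jordan block on the imaginary axis, or $1$ if there is none. The lower bounds count all the information reaching the controller, including timing, and the designs match them using packet contents alone.

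## I. Introduction

A feedback loop closed over a digital link has to work with finitely many bits, delivered late. The least information rate at which a linear plant can be kept bounded is its entropy. A designer, however, is usually handed a specific bound to respect and needs to know how much must be paid above the entropy. We determine the order of this excess for a performance requirement that has to hold at every instant.

*Literature Review:* Our starting point is the work of Tallapragada and Cortés [1]. Their main result, [1, Theorem V.4], is an event-triggered design that keeps a Lyapunov function below an envelope converging at rate $\beta$, despite bounded disturbances. Its packets have bounded size and are uniformly separated in time. The delays must be small and known at both ends. Without disturbance, the rate $n(\|A\|_\infty+\beta/2)\log_2 e$ is shown to suffice, whereas the necessary rate, when no mode can be discarded, is $(\operatorname{tr}A+n\beta/2)\log_2 e$. With disturbance, the rate is described only implicitly. Closing this gap, treating unknown delays, and characterizing the rate under disturbance are left open there.

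The leading term of the rate is well understood, both for stabilization [2], [3] and for exponential stabilization [4], [5]. Stabilization is even possible at an asymptotic rate equal to the entropy, with codewords of bounded length [6]. Under bounded disturbances, volume arguments give an excess that is at least linear in $\delta$, and the resulting bounds are tight for special classes of plants [7], [8]. For general plants, the standard encoders [2], [3] enclose the state in a box. On an unstable Jordan block of size $d$, this costs an excess of order $\delta^{1/d}$ (see Section VI). To our knowledge, the correct order has not been determined before. Rate-performance trade-offs have been studied for expected quadratic costs [9] and for $H_\infty$ costs without process noise [10]. The work [11] treats disturbances of unknown size under a rate condition that is not minimal.

A separate line of research lowers the payload by placing information in the transmission times [12]–[15], with unknown delays in [14], [15]. This changes how the information is carried. Our subject is its total amount.

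*Statement of Contributions:* We obtain the guarantees of [1, Theorem V.4] with unknown delays, without acknowledgments, and with packets that may be as short as one bit. We do so in the two regimes (R1) and (R2) of Section II, where the entropies $h_\beta$, $h_0$ and the integers $\kappa$, $q$ are also defined.

Our first contribution concerns the undisturbed case, where $h_\beta t+\kappa\log_2t+O(1)$ bits are necessary and sufficient up to time $t$. Our main contribution concerns disturbed non-Hurwitz plants, for which the least rate is $h_0+\Theta(\delta^{1/q})$. In particular, unstable Jordan blocks do not affect the exponent. The design uses messages of state-dependent length. Our third contribution removes this feature for unstable plants without imaginary-axis eigenvalues, a constant envelope, and initial uncertainty at most the disturbance bound. There, for any $\gamma\in(0,1)$, the constant bit rate $h_0+\delta^{1-\gamma}$ suffices when $\delta$ is small.

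Several ingredients come from earlier work. We use rotating Jordan coordinates as in [2], [3], count control signals as in [5], and adapt the volume argument of [7], [8], from which the linear lower bound is essentially known. The expansion in Lemma IV.2 is that of self-affine tiles [16]. Halving the volume of a thickened convex set is a device from contextual search [17]. The integer $\kappa$ appears as a slow entropy in [18], and the exponent $1/q$ is that of the metric entropy of functions with bounded $q$th derivative [19]. The main new steps are a thickening adapted to the dynamics and a geometric estimate that bounds the length of each message.

*Organization:* Section II formulates the problem and Section III proves the lower bounds. Sections IV and V give the designs without and with disturbance. Section VI contains examples and Section VII concludes. The lemmas are proved in the appendix.

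*Notation:* We write $\log$ for $\log_2$ and $a^+=\max\{a,0\}$. The symbol $|\cdot|$ denotes the infinity norm and its induced matrix norm. Diameters and closed balls $\mathbb B(y,s)$ refer to this norm. The Euclidean norm is $\|\cdot\|_2$, and $\|x\|_P=\sqrt{x^TPx}$. The extreme eigenvalues of a symmetric matrix are $\lambda_m(\cdot)$ and $\lambda_M(\cdot)$. The $d\times d$ matrix $N_d$ has ones on the superdiagonal and zeros elsewhere. A convex body is a compact convex set with nonempty interior. Sums of sets are Minkowski sums.

## II. Problem Statement

Consider the plant
$$\dot x=Ax+Bu+v,\qquad \|v(t)\|_2\le\nu, \tag{1}$$
with state $x\in\mathbb R^n$ and measurable disturbance $v$. Following [1], fix $K$ such that $\bar A=A+BK$ is Hurwitz, and positive definite matrices $P,Q$ with $P\bar A+\bar A^TP=-Q$. The control objective is
$$x(t)^TPx(t)\le V_d(t):=(V_d(0)-V_0)e^{-\beta t}+V_0,\qquad t\ge0, \tag{2}$$
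where $\beta>0$, $V_d(0)>0$ and $V_d(0)\ge V_0$. The function $g=\sqrt{V_d}$ satisfies $-\frac\beta2g\le\dot g\le0$.

In the *undisturbed case*, $\nu=V_0=0$ and we set $\delta=0$. In the *disturbed case*, $\nu,V_0>0$ and $\delta=\nu/\sqrt{V_0}$. In both cases $\nu\le\delta g(t)$. With $\alpha=\lambda_m(P^{-1/2}QP^{-1/2})$, we assume
$$\mu:=\frac{\alpha-\beta}2>0,\qquad \delta<\delta^*:=\frac{\mu}{\sqrt{\lambda_M(P)}}. \tag{3}$$
The standing assumptions of [1] imply (3), since they give $\alpha>a\beta$ and $2\sqrt{\lambda_M(P)}\,\delta<(a-1)\beta$ for some $a>1$.

The encoder measures $x$ exactly and the decoder generates $u$. They have synchronized clocks, and both know that $x(0)$ lies in
$$X_0=\{x:\ |x-\hat x_0|\le\epsilon g(0),\ \|x\|_P\le\theta g(0)\},$$
where $\epsilon>0$, $\theta\in(0,1]$, and $X_0$ has nonempty interior. A packet holds at most $\bar p$ bits and suffers an arbitrary, unknown delay in $[0,T_M]$. Only one packet may be in transit at a time, and receptions are not acknowledged.

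A *scheme* is a deterministic causal encoder-decoder pair. It must ensure (2) for all initial states, disturbances and delays. We use two measures of its cost.

- $\mathcal B(t)$ is the worst-case number of bits sent during $[0,t]$.
- $\mathcal I(t)$ is the logarithm of the number of distinct signals $u|_{[0,t]}$ that occur as $x(0)$ and $v$ vary, with all delays equal to $T_M$.

The second measure accounts for information however it is conveyed, including through timing. We bound $\mathcal I$ from below for all schemes, and we bound $\mathcal B$ from above for designs that satisfy $\mathcal I\le\mathcal B$.

Let the Jordan blocks of $A$ over $\mathbb C$ have sizes $n_j$ and eigenvalues with real parts $\sigma_j$. Define
$$h_\beta=\log e\sum_jn_j\Big(\sigma_j+\frac\beta2\Big)^+,\qquad h_0=\log e\sum_jn_j\sigma_j^+,$$
$$\kappa=\sum_{j:\,\sigma_j=-\beta/2}\binom{n_j}2,\qquad q=\max\big(\{1\}\cup\{n_j:\sigma_j=0\}\big).$$

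**Lemma II.1** *(Decoupling Coordinates).* For each $\psi>0$, let $F$ be block diagonal with blocks $F_j=\sigma_jI+\psi N_{n_j}$. There exist $\phi\ge1$ and a smooth real matrix function $\Phi$ such that, for all $s$ and $t$,
$$|\Phi(t)|\le\phi,\qquad|\Phi(t)^{-1}|\le\phi,\qquad\Phi(t)e^{A(t-s)}=e^{F(t-s)}\Phi(s).$$

Our designs cover two regimes.

**(R1)** The channel satisfies $h_\beta T_M<\bar p$, and $\theta\le1$. The numbers $\delta$ and $\epsilon$ are below a positive threshold that depends only on $A,B,K,Q,\beta,\bar p,T_M$.

**(R2)** The numbers $\bar p\ge1$, $\bar\delta<\delta^*$, $\epsilon>0$ and $\theta<1$ are arbitrary, and $\delta\le\bar\delta$. The bound $T_M$ is below a positive threshold that depends only on $A,B,K,Q,\beta,\bar\delta,\epsilon,\theta$.

The existence of these thresholds is part of each result. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the same quantities as the thresholds and on design parameters already fixed, but never on $t$, $\nu$, $V_0$, $V_d(0)$ or $\hat x_0$.

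## III. Lower Bounds on the Necessary Data Rate

The results of this section hold for every channel and every form of the controller. Both proofs use Lemma II.1 with $\psi=1$.

**Proposition III.1** *(Necessary Information without Disturbance).* In the undisturbed case, every scheme ensuring (2) satisfies, for $t\ge1$,
$$\mathcal I(t)\ge h_\beta t+\kappa\log t+\log\frac{\operatorname{vol}(X_0)}{g(0)^n}-C.$$

*Proof.* Suppose that $x',x''\in X_0$ produce the same input on $[0,t]$. Then (2) gives $\|e^{As}(x'-x'')\|_P\le2g(0)e^{-\beta s/2}$ for $s\le t$. Hence $\Phi(0)(x'-x'')$ lies in the product of the sets
$$E_j=\{\xi\in\mathbb R^{n_j}:\ e^{\beta s/2}|e^{F_js}\xi|\le Cg(0)\text{ for all }s\in[0,t]\}.$$
Taking $s=0$ or $s=t$ shows that
$$\operatorname{vol}(E_j)\le Cg(0)^{n_j}e^{-n_j(\sigma_j+\beta/2)^+t}.$$
If $\sigma_j=-\beta/2$, the first coordinate of $e^{\beta s/2}e^{F_js}\xi$ is the polynomial $\sum_i\xi_is^{i-1}/(i-1)!$. Rescale $[0,t]$ to $[0,1]$ and use the equivalence of norms on polynomials of degree less than $n_j$. This gives $|\xi_i|\le Cg(0)t^{1-i}$, so that $\operatorname{vol}(E_j)\le Cg(0)^{n_j}t^{-\binom{n_j}2}$.

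Thus $X_0$ is covered by $2^{\mathcal I(t)}$ sets, each of volume at most $Cg(0)^n2^{-h_\beta t}t^{-\kappa}$. ∎

**Proposition III.2** *(Necessary Rate under Disturbance).* In the disturbed case, if $A$ is not Hurwitz, every scheme ensuring (2) satisfies
$$\liminf_{t\to\infty}\frac{\mathcal I(t)}t\ge h_0+c\,\delta^{1/q}.$$

*Proof.* Since $\mathcal I$ is nondecreasing, we may assume it is always finite. Let $z(t)$ collect the blocks of $\Phi(t)x(t)$ with $\sigma_j\ge0$, and let $F_+$ be the corresponding part of $F$. If some $\sigma_j$ vanishes, select such a block of size $q$ and set $T=\delta^{-1/q}$. Otherwise select any block of $F_+$ and set $T=1$.

Let $\mathbf e$ be the last coordinate vector of the selected block, and let $c_1=1/(\sqrt n\phi)$. For each $\lambda\in[0,1]$, the disturbance $v(t)=\lambda c_1\nu\Phi(t)^{-1}\mathbf e$ is admissible. Applied on $(kT,(k+1)T]$, it gives
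$$z((k+1)T)=e^{F_+T}\big(z(kT)+\lambda\xi\big)+z_u,\qquad\xi=c_1\nu\int_0^Te^{-F_+s}\mathbf e\,ds,$$
where $z_u$ is determined by the input. In the first case, the first coordinate of the selected block shows that $|\xi|\ge c_1\nu T^q/q!=c\sqrt{V_0}$. In the second case, the last coordinate shows that $|\xi|\ge c\nu$.

For each input $\omega$ that occurs on $[0,kT]$, let $S_\omega$ be the closure of the set of corresponding values of $z(kT)$. By (2), $S_\omega\subseteq\mathbb B(0,Cg(kT))$. By causality, the set $e^{F_+T}(S_\omega+[0,1]\xi)$ is covered by one translate of each $S_{\omega'}$, where $\omega'$ ranges over the extensions of $\omega$ to $[0,(k+1)T]$.

Consider a line parallel to $\xi$ that meets $S_\omega$. The section of $S_\omega$ has length at most $\operatorname{diam}(S_\omega)$, and adding $[0,1]\xi$ increases this length by at least $|\xi|$. Fubini's theorem gives
$$\operatorname{vol}(S_\omega+[0,1]\xi)\ge\Big(1+\frac{|\xi|}{Cg(kT)}\Big)\operatorname{vol}(S_\omega).$$
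Since $\det e^{F_+T}=2^{h_0T}$, the sums $\Sigma_k=\sum_\omega\operatorname{vol}(S_\omega)$ satisfy
$$\Sigma_{k+1}\ge2^{h_0T}\Big(1+\frac{|\xi|}{Cg(kT)}\Big)\Sigma_k .$$
We have $\Sigma_0>0$, and $\Sigma_k2^{-\mathcal I(kT)}$ is bounded in $k$. As $g(kT)\to\sqrt{V_0}$, it follows that
$$\liminf_{t\to\infty}\frac{\mathcal I(t)}t\ge h_0+\frac1T\log\Big(1+\frac{|\xi|}{C\sqrt{V_0}}\Big).$$
In the first case, the last term is at least $\delta^{1/q}\log(1+c)$. In the second case, $q=1$ and the last term is at least $\log(1+c\delta)$, which exceeds a constant multiple of $\delta$ because $\delta<\delta^*$. ∎

## IV. Control with Bounded Bit Rates and No Disturbance

We first describe the architecture shared by our designs, and then match Proposition III.1.

### A. Requirements on the Encoding Scheme

Let $x_u$ solve $\dot x_u=Ax_u+Bu$ with $x_u(0)=\hat x_0$, and set $w=\Phi\,(x-x_u)$. Then
$$\dot w=Fw+\Phi v,\qquad|w(0)|\le\phi\epsilon g(0).$$
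The design parameters are $\psi$, a slot length $\tau>T_M$, an integer multiple $T$ of $\tau$, and a relative accuracy $\rho>0$. At time $kT$, the encoder forms a possibly empty bit string, called *message $k$*. We require the following.

**(E1)** Given the earlier messages, the possible values of message $k$ form a prefix-free set.

**(E2)** Messages $0,\dots,k$ determine a vector $\hat w_k$ with $|w(kT)-\hat w_k|\le r_k:=\rho g(kT)$.

**(E3)** Each message has at most $\bar pT/\tau$ bits.

Message $k$ is sent in packets of at most $\bar p$ bits at the times $kT,kT+\tau,\dots$. By (E3), it arrives before $(k+1)T$. Transmissions are at least $\tau$ apart and receptions are at least $\tau-T_M$ apart.

The decoder applies $u=K\hat x$, where $\hat x=x_u$ on $[0,T)$ and
$$\hat x(t)=x_u(t)+\Phi(t)^{-1}e^{F(t-kT)}\hat w_k,\qquad t\in[(k+1)T,(k+2)T). \tag{4}$$
Between updates, $\dot{\hat x}=\bar A\hat x$, as in [1]. The input does not depend on the delays, so the encoder can reproduce $x_u$ and evaluate $w$ without acknowledgments. Moreover, $u|_{[0,t]}$ is determined by the messages $k$ with $(k+1)T\le t$. By (E1), their concatenations form a prefix-free set of strings of length at most $\mathcal B(t)$. Therefore $\mathcal I(t)\le\mathcal B(t)$.

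### B. Analysis of the Performance Ratio

The objective (2) states that $b=\|x\|_P/g$ never exceeds $1$. With $x_e=x-\hat x$, the closed loop reads $\dot x=\bar Ax-BKx_e+v$. Hence, almost everywhere,
$$\tfrac d{dt}\|x\|_P\le-\tfrac\alpha2\|x\|_P+\|BKx_e\|_P+\sqrt{\lambda_M(P)}\,\nu ,$$
and consequently
$$\dot b\le-\mu b+\mu\frac\delta{\delta^*}+\frac{\|BKx_e\|_P}g. \tag{5}$$
While $\hat w_k$ is in use, the error is
$$x_e(t)=e^{A(t-kT)}\Phi(kT)^{-1}\big(w(kT)-\hat w_k\big)+\int_{kT}^te^{A(t-s)}v(s)\,ds. \tag{6}$$

**Lemma IV.1** *(Accuracy Sufficient for Performance).* Fix $\psi$ and assume (E2).

1. For every $T>0$, there is $\varepsilon_1>0$ such that (2) holds whenever $\rho,\epsilon,\delta\le\varepsilon_1$.
2. For all $\bar\delta<\delta^*$, $\epsilon>0$ and $\theta<1$, there is $\varepsilon_2>0$ such that (2) holds whenever $\delta\le\bar\delta$ and $\rho,T\le\varepsilon_2$.

### C. Design with Bounded Redundancy

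Without disturbance, the encoder only has to describe $w(0)$ with increasing precision. Repeatedly enclosing a sheared cell in a box would waste an unbounded number of bits. The next result avoids this loss by choosing digits that anticipate the shear.

**Lemma IV.2** *(Progressive Description of a Block).* Let $G=sI+\psi N_d$, where $0<\psi\le1$, and $\psi\le|s|/4$ if $s\ne0$. Set
$$\ell(t)=\begin{cases}d\lfloor st\log e\rfloor,&s>0,\\ \binom d2\lfloor\log(1+t)\rfloor,&s=0,\\0,&s<0.\end{cases}$$
Each $\xi\in\mathbb B(0,1)$ can be assigned a bit sequence such that, for all $t\ge0$, its first $\ell(t)$ terms determine a vector $\hat\xi(t)$ with $|e^{Gt}(\xi-\hat\xi(t))|\le2^{d+2}$.

**Theorem IV.3** *(Control without Disturbance).* In the undisturbed case, and in either regime (R1) or (R2), there is a scheme such that:

1. packets have at most $\bar p$ bits, and the inter-transmission and inter-reception times have a uniform positive lower bound;
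2. the objective (2) holds;
3. $\mathcal I(t)\le\mathcal B(t)\le h_\beta t+\kappa\log(1+t)+C$ for all $t\ge0$.

*Proof.* Choose $\psi$ so that Lemma IV.2 applies to every $G=F_j+\frac\beta2I$, and denote the corresponding functions by $\ell_j$. Let $r'=2^{-n-2}\rho g(0)$. Message $0$ uses
$$p_0=n\big\lceil\log(2^{n+2}\phi\epsilon/\rho)\big\rceil^+$$
bits to locate $w(0)$ in a cube $\mathbb B(w_*,r')$. Apply Lemma IV.2 to each block of $\xi=(w(0)-w_*)/r'$. For $k\ge1$, message $k$ carries the terms $\ell_j((k-1)T)+1,\dots,\ell_j(kT)$ of each sequence.

The lengths are predetermined, so (E1) holds. The vector $\hat w_k=e^{FkT}(w_*+r'\hat\xi(kT))$ has error at most $2^{n+2}r'e^{-\beta kT/2}=r_k$, so (E2) holds. Each message $k\ge1$ has at most
$$h_\beta T+n+\kappa\big(\log(1+T)+1\big) \tag{7}$$
bits.

In regime (R1), pick $\tau>T_M$ with $h_\beta\tau<\bar p$. Then pick a multiple $T$ of $\tau$ so large that (7) is at most $\bar pT/\tau$. Take $\rho=\varepsilon_1$ and require $\epsilon\le2^{-n-2}\rho/\phi$, which gives $p_0=0$. In regime (R2), take $\rho=T=\varepsilon_2$. Let $N$ be an integer exceeding both $p_0$ and (7), set $\tau=T/N$, and require $T_M<\tau$.

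In both regimes (E3) holds, which gives claim 1, and Lemma IV.1 gives claim 2. Finally, $\mathcal B(t)\le p_0+\sum_j\ell_j(t)$ gives claim 3. ∎

**Remark IV.4** *(The Channel Condition).* If the input is determined by a prefix-free string of transmitted bits, then $\mathcal I(t)\le\bar p(1+t/T_M)$ for $T_M>0$. In the undisturbed case, Proposition III.1 then forces $h_\beta T_M\le\bar p$. For such schemes, the channel condition in (R1) is therefore sharp up to the case of equality. •

## V. Event-Triggered Control with Bounded Bit Rates and Disturbance

Under disturbance, the encoder can no longer anticipate the trajectory. Instead, both ends maintain a convex uncertainty set for each block. Bits are generated only when one of these sets has become too wide.

### A. Encoding by Bisection

The basic routine acts on a convex body $S\subset\mathbb R^d$, with $d\le n$, and a point $w\in S$. Its parameters are a threshold $r>0$ and a compact convex *guard set* $Z$ containing the origin.

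> **Algorithm 1: Bisection of the uncertainty set**
>
> While $\operatorname{diam}(S)>r$:
> 1. Let $i$ be the first coordinate along which $S$ has extent $\operatorname{diam}(S)$.
> 2. Find $a$ such that the hyperplane $\xi_i=a$ halves the volume of $S+Z$.
> 3. If $w_i\le a$, emit $0$ and replace $S$ by $S\cap\{\xi_i\le a\}$. Otherwise emit $1$ and replace $S$ by $S\cap\{\xi_i\ge a\}$.

The decoder can replay the algorithm from the emitted bits, including the decision to stop. The possible outputs therefore form a prefix-free set.

Define $c_*=\frac12(9n)^{-2n}$ and $\chi(\zeta)=1-\log(1+2n\zeta)$. Note that $\chi(\zeta)\ge\frac12$ for $\zeta\le1/(5n)$.

**Lemma V.1** *(Properties of Bisection).* Suppose $Z\subseteq\mathbb B(0,\zeta r)$ with $\zeta\le1/(5n)$. Algorithm 1, started from $S$, stops after emitting finitely many bits, say $p$. It returns a convex body $S'\ni w$ with $\operatorname{diam}(S')\le r$, and the following hold.

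1. $\operatorname{vol}(S'+Z)\le2^{-\chi(\zeta)p}\operatorname{vol}(S+Z)$.
2. For all $y\in S'$ and $s\in(0,r]$, there is $\bar y\in S$ with $S\cap\mathbb B(\bar y,c_*s)\subseteq S'\cap\mathbb B(y,s)$.
3. If $\operatorname{diam}(S)\le r$, then $p=0$. Otherwise,
$$p\le\frac d{\chi(\zeta)}\log\frac{\operatorname{diam}(S)}{c_*r}.$$

The first property controls the average rate. The third controls the length of a single message, however thin $S$ may be.

### B. Trigger Design and Analysis

Fix a block $j$, and let $w^j$ be the corresponding part of $w$. Define
$$M_j=e^{F_jT},\qquad\Gamma_j=e^{(\sigma_j+\psi)T},\qquad\bar\nu=\phi Te^{|F|T}\nu,\qquad W=\mathbb B(0,\bar\nu).$$
Then $|M_j|\le\Gamma_j$ and $w^j((k+1)T)\in M_jw^j(kT)+W$.

Omitting the index $j$ from the uncertainty sets, we start from $S_0^-=\mathbb B(0,\phi\epsilon g(0)+r_0/2)$. At time $kT$, the encoder runs Algorithm 1 on $S_k^-$ and $w^j(kT)$, with threshold $r_k$ and a guard set $Z_j$. The result $S_k$ is propagated according to
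$$S_{k+1}^-=M_jS_k+W. \tag{8}$$
Thus block $j$ triggers a transmission exactly when $\operatorname{diam}(S_k^-)>r_k$.

Message $k$ is the concatenation of the bits emitted for all blocks, and block $j$ of $\hat w_k$ is the centroid of $S_k$. By induction, $w^j(kT)\in S_k$. Hence (E1) and (E2) hold whenever Lemma V.1 applies.

The guard set is chosen so that adding $W$ in (8) has little or no effect on the volume of $S_k+Z_j$.

**Lemma V.2** *(Guard Set Adapted to the Dynamics).* Fix $\psi$ and $T$, and let $\sigma_j\ge0$. Take $\eta=0$ if $\sigma_j>0$, and any $\eta\in(0,1]$ if $\sigma_j=0$. Then
$$Z_j=\sum_{i\ge1}e^{-\eta i}M_j^{-i}W$$
is a convex body containing the origin. With constants depending only on $A$, $\psi$ and $T$, the following hold.

1. $\operatorname{vol}(Z_j)\ge c\nu^{n_j}$.
2. $Z_j\subseteq\mathbb B(0,C\nu)$ if $\sigma_j>0$, and $Z_j\subseteq\mathbb B(0,C\nu\eta^{-q})$ if $\sigma_j=0$.
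3. For every convex body $S$, $\operatorname{vol}(M_jS+W+Z_j)\le e^{n_j(\sigma_jT+\eta)}\operatorname{vol}(S+Z_j)$.

We can now state the main result of the paper.

**Theorem V.3** *(Control under Disturbance with Order-Optimal Excess Rate).* In the disturbed case, and in either regime (R1) or (R2), the parameters and guard sets can be chosen so that:

1. packets have at most $\bar p$ bits, and the inter-transmission and inter-reception times have a uniform positive lower bound;
2. the objective (2) holds;
3. for all $t\ge0$,
$$\mathcal I(t)\le\mathcal B(t)\le\big(h_0+C\delta^{1/q}\big)t+C\log\Big(2+\frac{g(0)}\nu\Big).$$

*Proof.* We first fix $\psi,\zeta,\tau,T,\rho$ so that claims 1 and 2 hold for any guard sets satisfying
$$Z_j\subseteq\mathbb B\big(0,\zeta\rho\sqrt{V_0}\big),\qquad0<\zeta\le1/(5n). \tag{9}$$
Under (9), Lemma V.1 applies at every step, because $r_k\ge\rho\sqrt{V_0}$. We always take $\psi$ so small that $\sigma_j+\psi<0$ whenever $\sigma_j<0$. From the definition of $S_0^-$ and (8),
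$$\frac{\operatorname{diam}(S_0^-)}{r_0}=1+\frac{2\phi\epsilon}\rho,\qquad\frac{\operatorname{diam}(S_{k+1}^-)}{r_{k+1}}\le\Gamma_j\frac{r_k}{r_{k+1}}+\frac{2\bar\nu}{\rho\sqrt{V_0}}. \tag{10}$$
Here $r_k/r_{k+1}\le e^{\beta T/2}$, and $\bar\nu/\sqrt{V_0}$ is a constant multiple of $\delta$.

*Parameters in regime (R1).* Pick $\tau>T_M$ with $h_\beta\tau<\bar p$. Pick $\psi$ and $\zeta$ so small that $(h_\beta+n\psi\log e)/\chi(\zeta)<\bar p/\tau$. Then pick a multiple $T$ of $\tau$ so large that
$$\frac{(h_\beta+n\psi\log e)T+n\log(2/c_*)}{\chi(\zeta)}\le\frac{\bar pT}\tau. \tag{11}$$
Take $\rho=\varepsilon_1$. Choose the threshold in (R1) so that $\epsilon,\delta\le\varepsilon_1$, $2\phi\epsilon\le\rho$ and $2\bar\nu\le\rho\sqrt{V_0}$. Both ratios in (10) are then at most $2e^{((\sigma_j+\beta/2)^++\psi)T}$. Summing Lemma V.1(3) over the blocks bounds each message length by the left side of (11). This proves (E3).

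*Parameters in regime (R2).* Take $\zeta=1/(5n)$ and $\rho=T=\varepsilon_2$. The ratios in (10) are bounded by a constant. By Lemma V.1(3), the message lengths are bounded by a constant integer $N\ge1$. Set $\tau=T/N$ and require $T_M<\tau$. Again (E3) holds.

In both regimes, claim 1 follows from (E3) and claim 2 from Lemma IV.1. It remains to choose guard sets that satisfy (9) and give claim 3.

*Choice of the guard sets.* Let $\delta_0>0$ be a small constant, specified below. If $\delta>\delta_0$, take $Z_j=\{0\}$ for all $j$. Then (E3) gives $\mathcal B(t)\le C(t+1)$, which implies claim 3.

Suppose now that $\delta\le\delta_0$. Take $Z_j=\{0\}$ if $\sigma_j<0$. Otherwise take $Z_j$ from Lemma V.2, with $\eta=L\delta^{1/q}$ when $\sigma_j=0$. By Lemma V.2(2), the radius of $Z_j$ is at most $CL^{-q}\sqrt{V_0}$ if $\sigma_j=0$, and at most $C\delta\sqrt{V_0}$ if $\sigma_j>0$. Choosing first the constant $L$ large and then $\delta_0$ small ensures both $\eta\le1$ and (9).

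*Blocks with $\sigma_j\ge0$.* Let $p_k$ be the number of bits that block $j$ contributes to message $k$. Let $\zeta_j$ be the radius of $Z_j$ divided by $\rho\sqrt{V_0}$. Alternating Lemmas V.1(1) and V.2(3) gives
$$\chi(\zeta_j)\sum_{i=0}^kp_i\le kn_j(\sigma_jT+\eta)\log e+\log\frac{\operatorname{vol}(S_0^-+Z_j)}{\operatorname{vol}(S_k+Z_j)}. \tag{12}$$
The numerator is at most $Cg(0)^{n_j}$, and the denominator is at least $\operatorname{vol}(Z_j)\ge c\nu^{n_j}$. If $\sigma_j>0$, then $\eta=0$ and $\zeta_j\le C\delta$, so $1/\chi(\zeta_j)\le1+C\delta$. If $\sigma_j=0$, then $\eta=L\delta^{1/q}$ and $1/\chi(\zeta_j)\le2$. Taking $k=\lfloor t/T\rfloor$, in either case the block contributes at most
$$\big(n_j\sigma_j\log e+C\delta^{1/q}\big)t+C\log\big(2+g(0)/\nu\big)$$
bits up to time $t$.

*Blocks with $\sigma_j<0$.* Here $\Gamma_j<1$. Decrease $\delta_0$ so that the last term in (10) is at most $(1-\Gamma_j)/2$. The block then contributes nothing to message $k+1$ whenever $\Gamma_jr_k/r_{k+1}\le(1+\Gamma_j)/2$. Since
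$$\Big(\frac{r_k}{r_{k+1}}\Big)^2\le\frac{V_d(kT)}{V_0}\le1+e^{-\beta kT}\Big(\frac{\delta^*g(0)}\nu\Big)^2,$$
this happens for all $k\ge C\log(2+g(0)/\nu)$. Each earlier message has bounded length by (E3). Summing over all blocks proves claim 3. ∎

Combining the two theorems with the lower bounds of Section III gives the following.

**Corollary V.4** *(Optimal Data Rates).* In either regime (R1) or (R2), the following hold.

1. In the undisturbed case, for fixed problem data, the least value of $\mathcal I(t)$ over all schemes is $h_\beta t+\kappa\log t+O(1)$ as $t\to\infty$.
2. In the disturbed case, if $A$ is not Hurwitz, the infimum $R^*$ of $\limsup_{t\to\infty}\mathcal I(t)/t$ over all schemes satisfies
$$c\,\delta^{1/q}\le R^*-h_0\le C\delta^{1/q}.$$

In each case, a single scheme achieves the upper bound with $\mathcal B$ in place of $\mathcal I$.

### C. Design with Constant Bit Rate

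The message lengths above depend on the state. A buffer can even them out, but it adds latency whenever the uncertainty set loses much of its volume. The next result shows that such losses are limited.

**Lemma V.5** *(Lower Bound on the Volume).* Let $\sigma_j>0$, let $r_k\equiv r\ge\bar\nu$, and suppose $Z_j\subseteq\mathbb B(0,r/(5n))$. Then, for all $k$,
$$\operatorname{vol}(S_k)\ge c\,r^{n_j}\Big(\frac{\bar\nu}r\Big)^{\gamma_j},\qquad\gamma_j=n_j\frac{\ln(1/c_*)+\psi T}{\sigma_jT},$$
where $c$ depends only on $n$, $\psi$ and $T$.

**Theorem V.6** *(Control with Constant Bit Rate).* Suppose that $A$ is not Hurwitz and has no eigenvalue on the imaginary axis, that $V_d\equiv V_0$, and that $\epsilon\le\delta$. For each $\gamma\in(0,1)$ and all sufficiently small $\delta>0$, let
$$R=h_0+\delta^{1-\gamma}.$$
If $T_M<1/R$, the objective (2) can be met by sending exactly one bit every $1/R$ units of time.

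*Proof.* Let $\gamma'=\gamma h_0/(4\|A\|_2\log e)$. Choose $\psi$ small and $T$ large so that $2\sum_{\sigma_j>0}\gamma_j\le\gamma'$, and so that $\Gamma_j<1$ whenever $\sigma_j<0$. Run the encoder (8) with $\rho=\delta^{\gamma/2}$. Use $Z_j=\{0\}$ for $\sigma_j<0$ and the guard sets of Lemma V.2 for $\sigma_j>0$. Then $r_k\equiv r$ and $\nu/r=\delta^{1-\gamma/2}$. The constants below depend on $\gamma$ but not on $\delta$ or $\rho$.

For small $\delta$, (10) and Lemma V.1(3) show that each message has at most $C$ bits and that the stable blocks are silent after message $0$. For the unstable blocks,
$$1/\chi(\zeta_j)\le1+C\delta^{1-\gamma/2}\le2.$$
Apply the argument of (12) between two indices $k\le l$. Bound $\operatorname{vol}(S_k+Z_j)$ above by $(2r)^{n_j}$, and bound $\operatorname{vol}(S_l+Z_j)$ below by Lemma V.5. We have $r/\bar\nu\le C/\delta$ and, for small $\delta$, $h_0(1+C\delta^{1-\gamma/2})\le R$. Hence messages $k,\dots,l$ contain at most
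$$R(l-k)T+\gamma'\log(1/\delta)+C \tag{13}$$
bits in total.

Place the bits in a first-in first-out buffer, and send a dummy bit when the buffer is empty. By (E1), the decoder knows when all the messages generated so far are complete, so it recognizes the dummy bits. Given $l$, let $k\le l$ be the last index such that the buffer was empty just before $kT$. From then on, every slot is used until message $l$ has been sent. By (13), messages $0,\dots,l$ have arrived by time $lT+\Delta$, where
$$\Delta=\big(\gamma'\log(1/\delta)+C\big)/h_0.$$

The decoder sets $\hat x=x_u$ on $[0,\Delta)$, and uses the formula in (4) with $k=l$ on $[lT+\Delta,(l+1)T+\Delta)$. By (6), its analogue on $[0,\Delta)$, and $\epsilon\le\delta\le\rho$,
$$\|x_e(t)\|_2\le Ce^{\|A\|_2\Delta}\rho\sqrt{V_0}\le C\delta^{\gamma/4}\sqrt{V_0}.$$
For small $\delta$, (5) yields $\dot b\le\mu(1-b)$, and (2) follows. ∎

Any scheme that sends one bit every $1/R$ units of time has $\mathcal I(t)\le Rt+1$. By Proposition III.2, the exponent $1-\gamma$ cannot be replaced by a number greater than $1$.

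## VI. Examples

*The plant simulated in [1]:* Here
$$A=\begin{bmatrix}1&-2\\1&4\end{bmatrix},\qquad\beta\approx0.301,$$
and the eigenvalues are $2$ and $3$. Without disturbance, the sufficient rate in [1] is about $14.86$ bits per unit time. Theorem IV.3 uses at most $h_\beta t+C$ bits, with $h_\beta\approx7.65$, which matches the necessary number in [1] up to a constant. For small initial uncertainty, one-bit packets with unknown delays up to $0.13$ suffice. With a small disturbance, the least rate is $h_0+\Theta(\delta)$, where $h_0\approx7.21$.

*A single Jordan block:* Let $A=\sigma I+N_d$ with $\sigma>0$. Consider an encoder that restores, at a fixed period $T$, a box with half-sides $l_1,\dots,l_d$, where $l_1\le C\sqrt{V_0}$. Propagating the box and enclosing it in a new one multiplies side $i<d$ by at least $e^{\sigma T}(1+Tl_{i+1}/l_i)$. It multiplies side $d$ by at least $e^{\sigma T}(1+c\nu/l_d)$.

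The $d$ ratios $l_2/l_1,\dots,l_d/l_{d-1},\nu/l_d$ have product $\nu/l_1\ge c\delta$, so one of them is at least $c\delta^{1/d}$. The excess rate of this encoder is therefore at least of order $\delta^{1/d}$, whereas Theorem V.3 achieves order $\delta$.

For $\sigma=0$, Proposition III.2 shows that the order $\delta^{1/d}$ cannot be avoided by any scheme. For $\sigma=-\beta/2$ and no disturbance, the asymptotic rate is zero, but $\binom d2\log t+O(1)$ bits are still needed.

## VII. Conclusions

We have determined the order of the information needed, beyond the entropy, to enforce a pointwise Lyapunov envelope with bounded packets and unknown delays in regimes (R1) and (R2). The answer is exact up to an additive constant without disturbance. With disturbance and a non-Hurwitz plant, the excess rate is exact up to a constant factor.

The results have several limitations. The constants are not optimized, and we do not claim that our thresholds dominate the explicit ones in [1] for every instance. The design under disturbance relies on exact volume computations. The lower bounds concern total information, so they do not restrict the payload of schemes that signal through timing. The best constant in Corollary V.4(2) remains open, as does the question of whether an excess of order exactly $\delta$ is always attainable in the setting of Theorem V.6.

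## Appendix

*Proof of Lemma II.1.* Choose a Jordan basis whose chains are real for real eigenvalues and come in conjugate pairs otherwise. Multiply the $i$th vector of each chain by $\psi^{i-1}$, so that the superdiagonal entries become $\psi$. For a real eigenvalue, keep the resulting coordinates. For a conjugate pair, the coordinates $z$ along one of the two chains obey $\dot z=((\sigma+\mathrm i\omega)I+\psi N)z$ under $\dot x=Ax$. The real and imaginary parts of $e^{-\mathrm i\omega t}z$ then each evolve with the matrix $\sigma I+\psi N$, and we use them as coordinates for the two blocks. The resulting $\Phi(t)$ is an orthogonal matrix times a constant invertible matrix, so it and its inverse are bounded. ∎

*Proof of Lemma IV.1.* In (6) we have $t-kT\le2T$, $g(kT)\le e^{\beta T}g(t)$ and $\nu\le\delta g(t)$. Hence, for $t\ge T$,
$$\|BKx_e(t)\|_P\le\Lambda(T)(\rho+\delta T)g(t),\qquad\Lambda(T)=Ce^{(2\|A\|_2+\beta)T},$$
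where $C$ depends only on $A,B,K,Q,\psi$. For $t<T$, the same bound holds with $\epsilon$ in place of $\rho$.

In case 1, for small $\varepsilon_1$, (5) gives $\dot b\le\mu(1-b)$ for almost all $t$. Since $b(0)\le1$, we obtain $b\le1$.

In case 2, choose $\varepsilon_2$ so that $\rho,T\le\varepsilon_2$ imply
$$\Lambda(T)(\rho+\bar\delta T)\le\mu(1-\bar\delta/\delta^*),\qquad\theta+T\big(\mu+\Lambda(T)(\epsilon+\bar\delta T)\big)\le1.$$
By (5), the second inequality gives $b\le1$ on $[0,T]$, and the first gives $\dot b\le\mu(1-b)$ afterwards. ∎

*Proof of Lemma IV.2.* If $s<0$, then $|e^{Gt}|\le e^{(s+\psi)t}\le1$, and $\hat\xi=0$ suffices.

If $s=0$, send $i-1$ further binary digits of $\xi_i$, for each $i$, whenever $\lfloor\log(1+t)\rfloor$ increases. The error in coordinate $i$ is at most $(2/(1+t))^{i-1}$. The entries in column $i$ of $e^{Gt}$ are at most $(1+t)^{i-1}$. The total error is therefore at most $\sum_i2^{i-1}<2^d$.

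If $s>0$, let $t_s=(\ln2)/s$ and $H=e^{Gt_s}$. Then $H^{-k}=2^{-k}(I+E_k)$, where $E_k$ is strictly upper triangular and $|E_k|\le2^{k/4}-1$. In particular, $\sum_{k\ge1}2^{-k}|E_k|<\frac12$. We claim that
$$\xi=\sum_{k\ge1}H^{-k}z_k\qquad\text{for some }z_k\in\{-2,2\}^d.$$
Coordinate $i$ of this equation reads
$$\sum_{k\ge1}2^{-k}(z_k)_i=\xi_i-\sum_{k\ge1}2^{-k}(E_kz_k)_i.$$
The right side involves only the digits of coordinates greater than $i$, and it lies in $[-2,2]$. Every number in $[-2,2]$ has an expansion of the form on the left. The digits can thus be chosen successively for $i=d,d-1,\dots,1$, which proves the claim.

Send $z_1,z_2,\dots$ using $d$ bits each. With $k_t=\lfloor t/t_s\rfloor=\lfloor st\log e\rfloor$, set $\hat\xi(t)=\sum_{k\le k_t}H^{-k}z_k$. Then
$$|e^{Gt}(\xi-\hat\xi(t))|\le|e^{G(t-k_tt_s)}|\sum_{k\ge1}2|H^{-k}|\le2^{5/4}\cdot3<8.\qquad∎$$

*Proof of Lemma V.1.* Consider one cut, applied to a convex body $\tilde S$ of diameter $D>r$ along coordinate $i$. The body $U=\tilde S+Z$ has extent at least $D$ along this coordinate. Over any section $U\cap\{\xi_i=\text{const}\}$, it contains two cones whose heights add up to at least $D$. Each section therefore has $(d-1)$-dimensional volume at most $d\operatorname{vol}(U)/D$. So a slab of thickness $l$ normal to coordinate $i$ holds at most the fraction $nl/D$ of the volume of $U$. This has two consequences.

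First, $U$ extends at least $D/(2n)$ to each side of the cut. Hence $\tilde S$ extends at least
$$\frac D{2n}-\zeta r\ge\frac D{4n} \tag{14}$$
to each side, and both pieces are convex bodies.

Second, the retained piece plus $Z$ lies in one half of $U$ together with a slab of thickness $\zeta r$. Its volume is at most $(\frac12+n\zeta)\operatorname{vol}(U)=2^{-\chi(\zeta)}\operatorname{vol}(U)$.

Now let $S'$ be the set reached after any finite number $p$ of cuts. The second consequence gives property 1.

For property 2, take $\bar y=y$ if $p=0$. Otherwise, each cut imposes a constraint $f\ge0$ with $f(\xi)=\pm(\xi_i-a)$. For each coordinate and sign, the last such constraint implies the earlier ones. List these last constraints in the order of their creation as $f_1,\dots,f_J$, where $J\le2n$. Then
$$S'=S\cap\{f_1\ge0,\dots,f_J\ge0\}.$$
Let $S^l$ be the set that was cut by $f_l$, and let $D_l>r$ be its diameter. We have $S'\subseteq S^l\subseteq S$, and $f_k\ge0$ on $S^l$ for $k<l$. By (14), some $y_l\in S^l$ satisfies $f_l(y_l)\ge D_l/(4n)$. Define
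$$y_l'=y+\frac s{2D_l}(y_l-y)\in S^l\cap\mathbb B(y,s/2).$$
Each $f_k$ is affine, $1$-Lipschitz, and nonnegative at $y$. Therefore
$$f_k(y_k')\ge\frac s{8n},\qquad f_k(y_l')\ge0\ \text{ for }l>k,\qquad f_k(y_l')\ge-\frac s2\ \text{ for }l<k.$$
Choose weights $\pi_l$ proportional to $(9n)^l$ and summing to one. They satisfy $\sum_{l<k}\pi_l\le\pi_k/(8n)$ and $\pi_k\ge8n(9n)^{-2n}$. The point $\bar y=\sum_l\pi_ly_l'$ lies in $S\cap\mathbb B(y,s/2)$, and for every $k$,
$$f_k(\bar y)\ge\frac{\pi_ks}{8n}-\frac{\pi_ks}{16n}\ge c_*s.$$
Thus all the constraints hold on $\mathbb B(\bar y,c_*s)$, which is contained in $\mathbb B(y,s)$. This is property 2.

For property 3, suppose $\operatorname{diam}(S)>r$. Apply property 2 with $s=r$, and set $\lambda=c_*r/\operatorname{diam}(S)<1$. Then
$$\bar y+\lambda(S-\bar y)\subseteq S\cap\mathbb B(\bar y,c_*r)\subseteq S'.$$
Since $\lambda Z\subseteq Z$, we get $\operatorname{vol}(S'+Z)\ge\lambda^d\operatorname{vol}(S+Z)$. Comparing with property 1 gives the bound on $p$. As this bound holds after any number of cuts, the algorithm stops. ∎

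*Proof of Lemma V.2.* We have $|M_j^{-i}|\le Ce^{-\sigma_jTi}i^{n_j-1}$ for $i\ge1$. If $\sigma_j>0$, these bounds are summable. If $\sigma_j=0$, then $n_j\le q$ and $\sum_ie^{-\eta i}i^{q-1}\le C\eta^{-q}$. So $Z_j$ is compact and convex, and property 2 holds. The inclusion $e^{-1}M_j^{-1}W\subseteq Z_j$ gives property 1.

By construction, $W+Z_j=e^\eta M_jZ_j$. To prove property 3, translate $S$ so that $0\in S$, and hence $S\subseteq e^\eta S$. Then
$$M_jS+W+Z_j\subseteq e^\eta M_j(S+Z_j),$$
and the claim follows from $\det M_j=e^{n_j\sigma_jT}$. ∎

*Proof of Lemma V.5.* Write $d=n_j$, and define
$$f(S,s)=\inf_{y\in S}s^{-d}\operatorname{vol}\big(S\cap\mathbb B(y,s)\big).$$
Lemma V.1(2) gives
$$f(S_k,s)\ge c_*^d\,f(S_k^-,c_*s),\qquad s\le r. \tag{15}$$
Any $y\in S_{k+1}^-$ can be written as $M_jy'+y''$ with $y'\in S_k$ and $y''\in W$. Then $S_{k+1}^-\cap\mathbb B(y,s)$ contains $M_j\big(S_k\cap\mathbb B(y',s/\Gamma_j)\big)+y''$. Hence
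$$f(S_{k+1}^-,s)\ge e^{-d\psi T}f(S_k,s/\Gamma_j). \tag{16}$$
If $S$ is a union of cubes of side at least $s$, then $f(S,s)\ge1$. This applies to $S_0^-$ for $s\le r$. By (8), it also applies to $S_k^-$ for $k\ge1$ and $s\le\bar\nu$.

Starting from $f(S_k,r)$, apply (15), and then apply (16) and (15) in pairs until one of these two cases is reached. Each pair lowers the index by one and divides $s$ by at least $e^{\sigma_jT}$. So at most $J=\lceil\ln(r/\bar\nu)/(\sigma_jT)\rceil$ pairs are needed, and
$$\frac{\operatorname{vol}(S_k)}{r^d}\ge f(S_k,r)\ge c_*^d\big(c_*e^{-\psi T}\big)^{dJ}\ge c\Big(\frac{\bar\nu}r\Big)^{\gamma_j}.\qquad∎$$
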